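# Extending the cost operator of a single projection method beyond the positive cone of $L^p$: a threshold at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Single projection methods for variational inequalities evaluate the cost operator at infeasible points, whereas in traffic models it is defined only for nonnegative flows. We ask whether a Lipschitz, weakly sequentially continuous operator from the positive cone of $L^p[0,1]$, $1<p<\infty$, into the dual space has a weakly sequentially continuous extension that satisfies a Lipschitz inequality whenever one of the two points lies in the cone. We prove that this holds for all such operators if and only if $p<2$. For $p\ge2$ there is always an extension that is both norm continuous and weakly sequentially continuous. However, for one operator no such extension is uniformly continuous near any point of the cone. In $L^2$ this operator is strongly monotone, and the obstruction persists on the feasible set of the dynamic user equilibrium problem.

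**Keywords** Variational inequalities · Single projection · Weak sequential continuity · Lipschitz extension · Positive cone

**Mathematics Subject Classification** 47J20 · 46E30 · 54C20 · 65K15

## 1 Introduction

Let $\Lambda$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:\Lambda\to E^*$. The variational inequality problem asks for $u\in\Lambda$ such that
$$\langle Au,v-u\rangle\ge0\quad\forall v\in\Lambda .$$
The extragradient method [10] projects twice per iteration and needs $A$ only on $\Lambda$. Tseng's method [13] saves one projection, but its iterates may leave $\Lambda$.

Okeke, Bello and Oyewole [12, Algorithm 3.2] proposed an anchored Bregman version of Tseng's method for pseudomonotone problems. Its projection step and step size rule are
$$y_n=Proj^f_\Lambda\big(\nabla f^*(\nabla f(x_n)-\rho_nAx_n)\big),\qquad \rho_{n+1}=\min\Big\{\rho_n,\frac{\delta\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\},\tag{1.1}$$
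with $\rho_{n+1}=\rho_n$ if $Ax_n=Ay_n$. Here $y_n$ is feasible, while $x_n$ need not be. Their analysis uses weak sequential continuity of $A$ on all of $E$ [12, (A3)]. It also needs a Lipschitz inequality for the pairs $(x_n,y_n)$, to keep $\rho_n$ away from zero [12, Lemma 3.4]. In their application to dynamic user equilibria, however, the delay operator is defined only on the positive cone of an $L^2$ space.

*Can an operator given on the positive cone always be extended so that both requirements hold?*

The obvious extension $x\mapsto A(x^+)$ is Lipschitz, but $x\mapsto x^+$ does not respect weak convergence. Kirszbraun's theorem [9] gives no control of weak limits either. Its variants with side conditions treat, for example, group invariance [3] and order preservation [8].

The closest results known to us are those of Matoušková and Benyamini. Matoušková [11] proved that a bounded, weakly continuous, Lipschitz *real-valued* function on a weakly closed subset of a reflexive space has a weakly continuous Lipschitz extension. Benyamini [1] constructed retractions onto certain dual unit balls, including that of $\ell_2$, which are weak* continuous and uniformly norm continuous. Operators on those balls therefore have uniformly continuous extensions that retain weak continuity. Neither result covers vector-valued operators on the cone, which has empty interior.

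We answer the question in $L^p[0,1]$ for every $1<p<\infty$.

- For $p<2$ the answer is yes, with an explicit constant (Theorem 3.5).
- For $p\ge2$ the answer is no. Weak sequential continuity can always be kept together with norm continuity (Proposition 3.3), but in general not with local uniform continuity (Theorem 3.9).

Thus, among the spaces $L^p$ with $1<p\le2$, where $\frac12\|\cdot\|^2$ is a strongly convex kernel, Hilbert space is the only one in which extension fails.

The positive proof adapts the dyadic splitting of Christ and Kiselev [4] and a gluing in the manner of Dugundji [6]. The counterexample uses a Carleson-type inequality, proved by the Bellman function technique of Nazarov, Treil and Volberg.

## 2 Preliminaries

Throughout, $E=L^p[0,1]$ with $1<p<\infty$, $E^*=L^q[0,1]$ with $1/p+1/q=1$, and $C=\{x\in E:x\ge0\}$. We write $x=x^+-x^-$ and $[s]=\min\{1,\max\{0,s\}\}$. A map $B$ is *weakly sequentially continuous* (wsc) if $x_n\rightharpoonup x$ implies $Bx_n\rightharpoonup Bx$.

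**Definition 2.1** An *admissible extension* of $A:C\to E^*$, with constant $L'$, is a wsc map $B:E\to E^*$ such that
$$\|Bx-Ay\|\le L'\|x-y\|\quad\forall x\in E,\ y\in C .$$
In particular, $B=A$ on $C$.

Let $\mathbb E_m$ denote averaging over the dyadic intervals of length $2^{-m}$. These are positive contractions of finite rank, and they converge strongly to the identity on $E$ and on $E^*$. Hence
$$x_n\rightharpoonup x,\quad m_n\to\infty\quad\Longrightarrow\quad \mathbb E_{m_n}x_n\rightharpoonup x.\tag{2.1}$$
Doob's inequality [5] states that $M\varphi=\sup_m\mathbb E_m|\varphi|$ satisfies $\|M\varphi\|_p\le q\|\varphi\|_p$.

Let $H_j$ be the projection of $E^*$ onto the span of the first $j$ Haar functions. The $H_j$ are the conditional expectations of a filtration. For $q\ge2$ and martingale differences $v_k$, Burkholder's square function inequality [2] and Minkowski's inequality give
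$$\Big\|\sum v_k\Big\|_q\le(q-1)\Big\|\Big(\sum v_k^2\Big)^{1/2}\Big\|_q\le(q-1)\Big(\sum\|v_k\|_q^2\Big)^{1/2}.\tag{2.2}$$

The next lemma is the Christ–Kiselev argument with error terms.

**Lemma 2.2** *Let $p<2$, $\kappa_p=(1-2^{1/2-1/p})^{-1}$ and $D>0$. Suppose that $\xi_i,\dots,\xi_l\in E^*$, $0\le t_i\le\dots\le t_l\le D^p$ and $\varepsilon_j\ge0$ satisfy*
$$\|H_j(\xi_k-\xi_j)\|\le(t_k-t_j)^{1/p}+\varepsilon_j\qquad(i\le j\le k\le l).$$
*Put $\Delta_i=H_i$, and $\Delta_j=H_j-H_{j-1}$ for $j>i$. Then*
$$\Big\|\sum_{j=i}^l\Delta_j(\xi_l-\xi_j)\Big\|\le2(q-1)\Big(\kappa_pD+\sum_{j=i}^l\varepsilon_j\Big).$$

*Proof* Cut $[0,D^p]$ into $2^n$ equal intervals, half-open except for the last. Grouping the indices $j$ by the interval containing $t_j$ gives nested partitions $\mathcal P_n$ of $\{i,\dots,l\}$ into consecutive blocks. Let $\sigma_n(j)$ be the last index of the block containing $j$, so that $\sigma_0(j)=l$. With $\Delta_\beta=\sum_{j\in\beta}\Delta_j$ and $b=\max\beta$,
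$$\sum_j\Delta_j(\xi_{\sigma_n(j)}-\xi_{\sigma_{n+1}(j)})=\sum_{\beta\in\mathcal P_{n+1}}\Delta_\beta H_b(\xi_{\sigma_n(b)}-\xi_b).\tag{2.3}$$

Let $\Gamma_n$ be the set of indices that end a block of $\mathcal P_{n+1}$ but no block of $\mathcal P_n$. These sets are disjoint, and $|\Gamma_n|\le2^n$. Only $b\in\Gamma_n$ contribute to (2.3), each with norm at most $2(2^{-n/p}D+\varepsilon_b)$. By (2.2), the norm of (2.3) is at most
$$2(q-1)\Big(2^{n/2-n/p}D+\sum_{b\in\Gamma_n}\varepsilon_b\Big).$$

Choose $N$ such that $t_j$ is constant on each block of $\mathcal P_N$. The remainder $\sum_j\Delta_j(\xi_{\sigma_N(j)}-\xi_j)$ has norm at most $2\sum_{j\ne\sigma_N(j)}\varepsilon_j$, and these indices lie in no $\Gamma_n$ with $n<N$. Summing over $n<N$ finishes the proof. □

**Definition 2.3** Fix $m\ge2$. Let $\mathcal D$ and $\mathcal T$ be the families of dyadic subintervals of $[0,1)$ of length greater than $2^{-m}$ and equal to $2^{-m}$, respectively. Thus $\sum_{I\in\mathcal D}|I|=m$. Write $I^-$ and $I^+$ for the left and right halves of $I$.

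A *node over* $I\in\mathcal D\cup\mathcal T$ is a pair $\pi=(I,\alpha)$, where $\alpha$ assigns a bit, $0$ or $1$, to each dyadic $J\supsetneq I$. Put $|\pi|=|I|$. The node is a *leaf* if $I\in\mathcal T$, and is *inner* otherwise. An inner node has four children $\pi(b,\pm)$, $b\in\{0,1\}$, obtained by passing to $I^\pm$ and assigning the bit $b$ to $I$.

For a real function $z$ on the leaves, put $V_\lambda(z)=z_\lambda$ at each leaf $\lambda$. At inner nodes put
$$V_\pi(z)=\max_{b\in\{0,1\}}\tfrac12\big(V_{\pi(b,-)}(z)+V_{\pi(b,+)}(z)\big),\qquad G_\pi(z)=V_{\pi(1,-)}(z).$$

If $\pi$ lies over $I$, then $V_\pi$ is a maximum of averages, each using one leaf over every $t\in\mathcal T$ contained in $I$. Hence $V_\pi$ is nondecreasing, $|V_\pi(z)-V_\pi(z')|\le V_\pi(|z-z'|)$, and $V_\pi(|z|)^r\le V_\pi(|z|^r)$ for $r\ge1$. We say that a node is *below* $\pi$ if it is $\pi$ or a descendant of $\pi$.

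**Lemma 2.4** *Let $p\ge2$. Let $\mathcal S$ be a set of inner nodes such that, for each $\pi\in\mathcal S$, no node below $\pi(1,+)$ is in $\mathcal S$. Then*
$$\sum_{\pi\in\mathcal S}|\pi|\,G_\pi(|z|)^p\le12\sum_\lambda|\lambda|\,|z_\lambda|^p .$$

*Proof* Replacing $z$ by $|z|^{p/2}$, we may assume that $p=2$ and $z\ge0$. Put
$$S_\pi=\frac1{|\pi|}\sum_{\sigma\in\mathcal S\text{ below }\pi}|\sigma|G_\sigma^2,\qquad N_\pi=\frac1{|\pi|}\sum_{\text{leaves }\lambda\text{ below }\pi}|\lambda|z_\lambda^2 .$$
With $c$ running over the four children of an inner node $\pi$,
$$S_\pi=1_{\mathcal S}(\pi)G_\pi^2+\tfrac12\sum S_c,\qquad N_\pi=\tfrac12\sum N_c,\qquad V_\pi^2\le\tfrac12\sum V_c^2 .$$
In particular, $V_\pi^2\le N_\pi$ at every node.

We prove $S_\pi+6V_\pi^2\le12N_\pi$ by induction from the leaves, where it is clear. The step is immediate if $\pi\notin\mathcal S$. If $\pi\in\mathcal S$, put $a=V_{\pi(1,-)}$ and $a'=V_{\pi(1,+)}$. Then $S_{\pi(1,+)}=0$, and
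$$V_\pi^2\le\tfrac12\big(V_{\pi(0,-)}^2+V_{\pi(0,+)}^2\big)+\tfrac14(a+a')^2 .$$
Also $a^2+\frac32(a+a')^2\le3a^2+6a'^2$, since the difference is $\frac12(a-3a')^2$. Therefore
$$S_\pi+6V_\pi^2\le\tfrac12\sum_{c\ne\pi(1,+)}(S_c+6V_c^2)+6a'^2\le6\sum_cN_c=12N_\pi .$$
Evaluating at the root gives the lemma. □

## 3 Main results

**Assumption 3.1** The operator $A:C\to E^*$ is wsc and $L$-Lipschitz, where $L>0$.

### 3.1 Continuous extensions

Given integers $0\le m_1<m_2<\cdots$, put
$$P_j=\mathbb E_{m_j},\qquad y_j(x)=(P_jx)^+,\qquad d_j(x)=\|(P_jx)^-\| .$$
For $j\le l$, Jensen's inequality gives $P_jy_l-y_j=P_j\big((P_lx)^-\big)-(P_jx)^-\ge0$. Since $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$, it follows that
$$\|P_jy_l(x)-y_j(x)\|^p\le d_l(x)^p-d_j(x)^p .\tag{3.1}$$
Moreover, $d_j(x)\uparrow\|x^-\|$ and $y_j(x)\to x^+$. Define
$$\theta_i(x)=\max\Big\{[\,2-2^id_i(x)\,],\ \sup_{j\ge i}\,[\,\|P_jx\|-j+2\,]\Big\},\qquad\phi_i=\theta_i-\theta_{i+1}.$$

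**Lemma 3.2** *The functions $\phi_i$ are nonnegative and wsc, and the following hold.*

(a) *If $x\notin C$, then $\sum_i\phi_i(x)=1$. If also $x_n\rightharpoonup x$, there is $i_0$ such that $\phi_i(x)=\phi_i(x_n)=0$ for all $i\ge i_0$ and all large $n$.*

(b) *If $\phi_i(x)>0$, then $2^{-i}<2\|x^-\|$, and $\|P_{j+1}x\|\le j$ for all $j\ge i$.*

(c) *If $x_n\rightharpoonup x\in C$ and $\phi_{i_n}(x_n)>0$, then $i_n\to\infty$ and $y_{i_n}(x_n)\rightharpoonup x$.*

*Proof* We have $1=\theta_1\ge\theta_2\ge\cdots$. On a bounded set only finitely many terms of the supremum are nonzero, so each $\theta_i$ is wsc.

For (a), take $i_0\ge\sup_n\|x_n\|+2$ with $2^{i_0}d_{i_0}(x)>2$. Then $\theta_{i_0}$ vanishes at $x$, and at $x_n$ for large $n$. Part (b) follows from $\theta_{i+1}(x)<1$.

In (c), $d_i(x_n)\to0$ for each fixed $i$, so eventually $\theta_i(x_n)=1$. Thus $i_n\to\infty$. For large $n$, the inequality $\theta_{i_n}(x_n)>0$ then forces $d_{i_n}(x_n)<2^{1-i_n}$. Hence $\|y_{i_n}(x_n)-P_{i_n}x_n\|\to0$, and (2.1) applies. □

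**Proposition 3.3** *For $1<p<\infty$ there is a retraction $R:E\to C$ that is both wsc and norm continuous. Under Assumption 3.1, $A\circ R$ is therefore a wsc and norm continuous extension of $A$.*

*Proof* Take $m_j=j$. Put $Rx=x$ on $C$, and $Rx=\sum_i\phi_i(x)y_i(x)$ elsewhere. Lemma 3.2(a) gives both continuity properties at points outside $C$.

Let $x_n\rightharpoonup x\in C$ with $x_n\notin C$. Lemma 3.2(c) holds for every choice of indices with $\phi_{i_n}(x_n)>0$, so the convex combinations $Rx_n$ converge weakly to $x$. If $x_n\to x$ in norm, then every such choice satisfies $\|y_{i_n}(x_n)-x\|\le\|P_{i_n}x_n-x\|\to0$. Hence $Rx_n\to x$. □

### 3.2 The case $p<2$

We shall compute each Haar coefficient of the extension from a different approximation $y_j(x)$. Let Assumption 3.1 hold with $L=1$, and choose $(m_j)$ so that
$$\|H_j(Az-AP_jz)\|\le4^{-j}\quad\text{whenever }z\in C,\ \|z\|\le2j .\tag{3.2}$$
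Every sufficiently large $m_j$ will do. Otherwise there would be $k_n\to\infty$ and a weakly convergent sequence $(z_n)$ in $C$ with $\|H_j(Az_n-A\mathbb E_{k_n}z_n)\|>4^{-j}$. This contradicts (2.1), because $A$ is wsc and $H_j$ has finite rank.

**Lemma 3.4** *If $\phi_i(x)>0$ and $i\le j\le l$, then, suppressing the argument $x$,*
$$\|H_j(Ay_l-Ay_j)\|\le3(d_l^p-d_j^p)^{1/p}+\tfrac43\,4^{-j}.$$

*Proof* Put $r=(d_l^p-d_j^p)^{1/p}$. By (3.1), $\|P_sy_l-y_s\|\le r$ for $j\le s\le l$. Let $k$ be the least integer in $[j,l]$ with $k\ge r$, or $k=l$ if there is none.

For $k\le s<l$, Lemma 3.2(b) gives $\|P_{s+1}y_l\|\le s+r\le2s$. Apply (3.2) at level $s$ to $z=P_{s+1}y_l$ and sum over $s$. Since $H_j=H_jH_s$ and $P_ly_l=y_l$, we get
$$\|H_j(Ay_l-AP_ky_l)\|\le\tfrac43\,4^{-j}.$$

It remains to show that $\|P_ky_l-y_j\|\le3r$. This is clear if $k=j$. If $k>j$, then $\|y_j\|$ and $\|y_k\|$ are both at most $\|P_kx\|\le k-1<r$, while $\|P_ky_l-y_k\|\le r$. □

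**Theorem 3.5** *Let $1<p<2$. Every operator satisfying Assumption 3.1 has an admissible extension with constant $K_pL$, where*
$$K_p=1+\frac{10(q-1)}{1-2^{1/2-1/p}} .$$

*Proof* We may assume $L=1$. When $\phi_i(x)>0$, define
$$B_ix=H_iAy_i(x)+\sum_{j>i}(H_j-H_{j-1})Ay_j(x).$$
By Lemma 3.4, we may apply Lemma 2.2 with $\xi_j=Ay_j(x)$, $t_j=(3d_j(x))^p$, $D=3\|x^-\|$ and $\varepsilon_j=\frac434^{-j}$. Lemma 3.2(b) gives $\sum_{j\ge i}\varepsilon_j\le2^{-i}\le2\|x^-\|$. So the partial sum of $B_ix$ up to index $l$ lies within $10(q-1)\kappa_p\|x^-\|$ of $H_lAy_l(x)$, which tends to $A(x^+)$. The partial sums thus form a bounded martingale in $L^q$. They converge, and
$$\|B_ix-A(x^+)\|\le10(q-1)\kappa_p\|x^-\| .\tag{3.3}$$

Put $B=A$ on $C$, and $Bx=\sum_i\phi_i(x)B_ix$ elsewhere, summing over the indices with $\phi_i(x)>0$. For $y\in C$, both $\|x^-\|$ and $\|x^+-y\|$ are at most $\|x-y\|$. Hence (3.3) yields $\|Bx-Ay\|\le K_p\|x-y\|$.

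In particular, $B$ is bounded on bounded sets, so it suffices to show that each of its Haar coefficients is wsc. Let $a_k$ and $b_k$ be the $k$th coefficients of $A$ and $B$. Then
$$b_k(x)=\sum_i\phi_i(x)\,a_k\big(y_{\max\{i,k\}}(x)\big)\qquad(x\notin C).$$
Let $x_n\rightharpoonup x$. If $x\notin C$, Lemma 3.2(a) reduces this expression to a fixed finite sum of wsc functions. If $x\in C$, we may assume $x_n\notin C$. By Lemma 3.2(c), $a_k(y_{\max\{i_n,k\}}(x_n))\to a_k(x)$ for every choice of indices with $\phi_{i_n}(x_n)>0$. Hence $b_k(x_n)\to a_k(x)=b_k(x)$. □

### 3.3 The case $p\ge2$

The counterexample uses nonnegative oscillating functions whose weak limits have small norm. On the cone, an oscillation cannot occur without its mean, so an operator can use the mean to anticipate later oscillations. Subtracting the means moves a point only slightly, but it takes the point out of the cone and erases this information.

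**Construction 3.6** Let $p\ge2$. Fix $m\ge2$ and an interval $W\subset[0,1]$, and use the tree of Definition 2.3. Choose pairwise disjoint nondegenerate subintervals of $W$: an interval $\Omega_\lambda$ for each leaf $\lambda$, and an interval $\Omega_{\pi k}$ for each inner node $\pi$ and each $k\ge1$.

*Step 1: functions and functionals.* Put $\eta=m^{-1/(p-1)}$. For a leaf $\lambda$, cut $\Omega_\lambda$ into $k$ equal intervals, and let $\Omega_{\lambda k}$ consist of the initial fraction $\eta$ of each. For every node $\pi$, let $v_{\pi k}$ be the positive multiple of $1_{\Omega_{\pi k}}$ with
$$\|v_{\pi k}\|^p=|\pi|/m\quad(\pi\text{ inner}),\qquad\|v_{\pi k}\|^p=|\pi|\quad(\pi\text{ a leaf}).$$
As $k\to\infty$, $v_{\pi k}\rightharpoonup0$ for inner $\pi$. For a leaf, $v_{\lambda k}\rightharpoonup u_\lambda$, where $u_\lambda$ is the multiple of $1_{\Omega_\lambda}$ with $\int u_\lambda=\int v_{\lambda k}$. Note that $\|u_\lambda\|^p=\eta^{p-1}|\lambda|=|\lambda|/m$. Define
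$$r_{\pi k}(z)=\frac{\int_{\Omega_{\pi k}}z}{\int v_{\pi k}},\qquad h_\lambda(z)=\frac{\int_{\Omega_\lambda}z}{\int u_\lambda},\qquad o^k_\lambda(z)=\max_{l\le k}r_{\lambda l}(z).$$
Hölder's inequality gives
$$|r_{\pi k}(z)|\,\|v_{\pi k}\|\le\|z1_{\Omega_{\pi k}}\|,\qquad|h_\lambda(z)|\,\|u_\lambda\|\le\|z1_{\Omega_\lambda}\| .\tag{3.4}$$
Positivity enters through the inequality
$$o^k_\lambda(y)\le h_\lambda(y)\qquad(y\in C).\tag{3.5}$$

*Step 2: coefficients.* For an inner node $\pi$ over $I$, let $s_{\pi k}(y)$ be the minimum of the following finitely many numbers:

- $r_{\pi k}(y)$;
- $1-r_{\pi'k'}(y)$, for all $(\pi',k')\ne(\pi,k)$ with $\pi'$ over $I$ and $k'\le k$;
- $G_\sigma(o^k(y))$, for all $\sigma$ such that $\pi$ is below $\sigma(1,+)$.

Put
$$w_{\pi k}(y)=[\,3s_{\pi k}(y)-2\,],\qquad a_{\pi k}(y)=w_{\pi k}(y)\,[\,3G_\pi(h(y))-1\,].$$

*Step 3: the operator.* For inner $\pi$, let $e_{\pi k}\in E^*$ be the positive multiple of $1_{\Omega_{\pi k}}$ with $\|e_{\pi k}\|^q=|\pi|/m$. Define
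$$Fy=\sum_{\pi\text{ inner}}\ \sum_{k\ge1}a_{\pi k}(y)e_{\pi k}\qquad(y\in C).$$
The function $Fy$ is nonnegative, is supported in $W$, and depends only on $y1_W$.

**Lemma 3.7** *On $C$, the operator $F$ is wsc and $26$-Lipschitz, and $\|Fy\|\le1$.*

*Proof* Call $(\pi,k)$ *active* at $y$ if $w_{\pi k}(y)>0$. Over each $I\in\mathcal D$ at most one pair is active. Indeed, two active pairs $(\pi,k)$ and $(\pi',k')$ with $k'\le k$ would give both $r_{\pi'k'}>\frac23$ and $r_{\pi'k'}<\frac13$. Thus $\|Fy\|^q\le\sum_{I\in\mathcal D}|I|/m=1$. Each coefficient is a continuous function of finitely many linear functionals, so $F$ is wsc.

Consider a segment $y+\tau z$, $0\le\tau\le1$, contained in $C$. By (3.4), only finitely many pairs are active somewhere on it. Its image is therefore a Lipschitz curve in a finite-dimensional space. Fix $\tau\in(0,1)$ at which both factors of each of these coefficients are differentiable. An inactive coefficient has a minimum at $\tau$, so its derivative vanishes.

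Let $\mathcal S$ be the set of nodes $\pi$ that occur in an active pair at $\tau$ and satisfy $G_\pi(h)\le\frac23$ there. If a pair $(\pi',k)$ with $\pi'$ below $\pi(1,+)$ is active, then (3.5) gives $G_\pi(h)\ge G_\pi(o^k)>\frac23$. So $\mathcal S$ satisfies the hypothesis of Lemma 2.4. For an active pair with $\pi\notin\mathcal S$, the factor $[3G_\pi(h)-1]$ is constant near $\tau$.

For $I\in\mathcal D\cup\mathcal T$ put $R_I=\sup\{|r_{\pi k}(z)|:\pi\text{ over }I,\ k\ge1\}$, and let $\varphi=\sum_{t\in\mathcal T}R_t1_t$. By (3.4), each of
$$\sum_{I\in\mathcal D}\frac{|I|}mR_I^p,\qquad\|\varphi\|_p^p,\qquad\sum_\lambda\frac{|\lambda|}m|h_\lambda(z)|^p\tag{3.6}$$
is at most $\|z\|^p$. If $\sigma$ lies over $J\supset I$, the Lipschitz constant of $G_\sigma(o^k)$ in $\tau$ is at most the average of $\varphi$ over $J^-$. That average is at most $2\inf_IM\varphi$.

Let $Z_I$ be the absolute value of the derivative of the active coefficient over $I$, or $0$ if there is none. If its node is $\pi$, then
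$$Z_I\le3R_I+6\inf_IM\varphi+3\cdot1_{\mathcal S}(\pi)\,G_\pi(|h(z)|).$$
The weights $|I|/m$ sum to one, and $q\le2\le p$. By (3.6), Doob's inequality and Lemma 2.4,
$$\Big\|\frac{d}{d\tau}F(y+\tau z)\Big\|=\Big(\sum_{I\in\mathcal D}\frac{|I|}mZ_I^q\Big)^{1/q}\le\Big(\sum_{I\in\mathcal D}\frac{|I|}mZ_I^p\Big)^{1/p}\le(3+12+3\sqrt{12})\|z\|\le26\|z\| .$$
This holds for almost every $\tau$, and integration completes the proof. □

**Lemma 3.8** *Let $X$ be the set of $x\in E$ supported in $W$ with $\|x\|\le3$. For every wsc map $B:X\to E^*$ there are $x\in X$ and $y\in X\cap C$ with*
$$\|x-y\|=m^{-1/p},\qquad\|Bx-Fy\|\ge\tfrac14 .$$

*Proof* For $\xi\in E^*$ and inner $\pi$, put $c_{\pi k}(\xi)=\int_{\Omega_{\pi k}}\xi\big/\int e_{\pi k}$. Then $c_{\pi k}(Fy)=a_{\pi k}(y)$, and Hölder's inequality gives
$$\sum_{\pi,k}\frac{|\pi|}m|c_{\pi k}(\xi)|^q\le\|\xi\|^q .\tag{3.7}$$

List the $N$ intervals of $\mathcal D\cup\mathcal T$ in depth-first order: first $I$, then the intervals contained in $I^-$, then those contained in $I^+$. Starting from $0$, we build $x$ by adding one term for each interval. Along the way we choose a bit $b_I$ for each $I\in\mathcal D$.

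When $I$ is reached, the bits of its ancestors determine a node $\pi_I$ over $I$. Add $v_{\pi_Ik}$ if $I\in\mathcal D$, and $v_{\pi_Ik}-u_{\pi_I}$ if $I\in\mathcal T$. All partial sums lie in $X$, since the three kinds of summands have total norms $1$, $1$ and $m^{-1/p}$.

The added term tends weakly to zero as $k\to\infty$. We can therefore choose $k=k_I$ larger than all earlier indices, and so large that $c_{\pi_Jk_J}\circ B$ changes by less than $1/(4N)$ for every earlier $J\in\mathcal D$. If $I\in\mathcal D$, we then choose $b_I\in\{0,1\}$ at distance at least $\frac12$ from the value of $c_{\pi_Ik_I}\circ B$ at the new point.

The final point $x$ satisfies
$$|c_{\pi_Ik_I}(Bx)-b_I|\ge\tfrac14\qquad(I\in\mathcal D).\tag{3.8}$$
Put
$$y=x+\sum_{t\in\mathcal T}u_{\pi_t}=\sum_{I\in\mathcal D\cup\mathcal T}v_{\pi_Ik_I}.$$
Then $y\in X\cap C$ and $\|x-y\|^p=1/m$.

We claim that $a_{\pi_Ik_I}(y)=b_I$ for $I\in\mathcal D$. The function $h(y)$ equals $1$ at the chosen leaves $\pi_t$ and $0$ at all others. If $b_I=1$, then $\pi_I(1,-)=\pi_{I^-}$, and so $G_{\pi_I}(h(y))=1$. If $b_I=0$, no chosen leaf is below $\pi_I(1,-)$, and so $G_{\pi_I}(h(y))=0$.

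It remains to check that $s_{\pi_Ik_I}(y)=1$. The numbers of the first two kinds in Step 2 equal $1$. If $\pi_I$ is below $\sigma(1,+)$, then $\sigma=\pi_J$ with $b_J=1$ and $I\subset J^+$. Every $t\in\mathcal T$ contained in $J^-$ precedes $I$, so $k_t<k_I$ and $o^{k_I}_{\pi_t}(y)=1$. Hence $G_\sigma(o^{k_I}(y))=1$, and the claim is proved.

Now (3.7) and (3.8) give $\|Bx-Fy\|^q\ge4^{-q}\sum_{I\in\mathcal D}|I|/m=4^{-q}$. □

**Theorem 3.9** *Let $2\le p<\infty$. There is an operator $A$ that satisfies Assumption 3.1, takes nonnegative values, is strongly monotone if $p=2$, and has the following property. For every open set $U\subset E$ meeting $C$ and every wsc map $B:U\to E^*$, there are bounded sequences $x_m\in U$ and $y_m\in U\cap C$ with*
$$\|x_m-y_m\|\to0,\qquad\liminf_{m\to\infty}\|Bx_m-Ay_m\|>0 .\tag{3.9}$$
*In particular, $A$ has no admissible extension, and no wsc extension of $A$ is uniformly continuous on a neighbourhood of any point of $C$.*

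*Proof* For $n\ge1$, choose pairwise disjoint intervals $W_{nm},W'_{nm}$ $(m\ge2)$ inside $W_n=(2^{-n},2^{1-n})$. Let $F_{nm}$ be the operator of Construction 3.6 for $m$ and $W_{nm}$. Let $g_{nm}$ be the positive multiple of $1_{W'_{nm}}$ of norm one, and put $\ell_{nm}(y)=\int_{W'_{nm}}y\big/\int g_{nm}$. Define
$$\gamma_{nm}=\big[\,3\min\{\ell_{nm},\,1-\ell_{n2},\dots,1-\ell_{n,m-1}\}-2\,\big],\qquad F_n=\sum_{m\ge2}\gamma_{nm}F_{nm}.$$
By Lemma 3.7, each summand is wsc and $29$-Lipschitz. The summands take disjointly supported values, and at most one is nonzero at any point. So $F_n$ is wsc, $58$-Lipschitz and bounded by $1$. Consequently
$$A_0y=\sum_{n\ge1}4^{-n}F_n(2^ny)$$
satisfies Assumption 3.1 with $L=58$ and takes nonnegative values.

Let $U$ and $B$ be given, and fix $z\in U\cap C$. For $x$ supported in $W_{nm}$ with $\|x\|\le3$, put
$$T_{nm}x=z-z1_{W_n}+2^{-n}(g_{nm}+x).$$
As $n\to\infty$, $T_{nm}x\to z$ uniformly in $m$ and $x$. Fix $n$ so large that all these points lie in $U$. For nonnegative $y$ in the domain of $T_{nm}$, we have $T_{nm}y\in C$ and
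$$4^n1_{W_{nm}}A_0(T_{nm}y)=F_{nm}y .\tag{3.10}$$
Apply Lemma 3.8 to the map $x\mapsto4^n1_{W_{nm}}B(T_{nm}x)$, and let $x_m,y_m$ be the images under $T_{nm}$ of the resulting points. Then
$$\|x_m-y_m\|=2^{-n}m^{-1/p},\qquad\|Bx_m-A_0y_m\|\ge4^{-n-1}.$$

For $p>2$, take $A=A_0$. For $p=2$, take $A=A_0+59\,\mathrm{Id}$, which is strongly monotone with constant $1$, and apply the above to $B-59\,\mathrm{Id}$. □

Theorems 3.5 and 3.9 together answer our question.

**Corollary 3.10** *Let $1<p<\infty$. Every operator satisfying Assumption 3.1 has an admissible extension if and only if $p<2$.*

**Remark 3.11** Pointwise estimates fail as well. Let $B:E\to E^*$ be a wsc extension of the operator of Theorem 3.9. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $0$. The sets
$$\{y\in C:\ \|Bx-Ay\|>N\omega(\|x-y\|)\text{ for some }x\text{ with }0<\|x-y\|<1/N\}$$
are open in $C$, and they are dense by (3.9). By Baire's theorem,
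$$\limsup_{x\to y}\frac{\|Bx-By\|}{\omega(\|x-y\|)}=\infty$$
for all $y$ in a residual subset of $C$.

## 4 Application

### 4.1 Application to dynamic user equilibria

In the model of [7] and [12, Section 4], a flow consists of finitely many nonnegative departure rates on a time interval. The total flow of each origin–destination pair is prescribed. After concatenating the paths and rescaling, the feasible set becomes
$$\Lambda=\Big\{y\in C:\ \int_{S_i}y=Q_i,\ \ i=1,\dots,N\Big\},$$
where $S_1,\dots,S_N$ are consecutive intervals partitioning $[0,1]$ and all $Q_i>0$. The cost operator is given on $C$.

**Corollary 4.1** *Let $1<p<2$, and let $A$ satisfy Assumption 3.1. If (1.1) is run with the wsc extension $B$ of Theorem 3.5 in place of $A$, then*
$$\rho_n\ge\min\{\rho_1,\ \delta/(K_pL)\}\quad\text{for all }n .$$

*Proof* Since $y_n\in\Lambda\subset C$, we have $\|Bx_n-By_n\|\le K_pL\|x_n-y_n\|$. The bound follows by induction. □

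The model is usually posed in $L^2$. There the obstruction remains even if the extension has to agree with the cost only on feasible flows.

**Corollary 4.2** *Let $p=2$, and let $A:C\to C$ be the strongly monotone operator of Theorem 3.9. If $U$ is open and meets $\Lambda$, and $B:U\to L^2$ is wsc, then (3.9) holds for some $x_m\in U$ and $y_m\in U\cap\Lambda$. Hence no wsc map that agrees with $A$ on $U\cap\Lambda$ is uniformly continuous on $U$.*

*Proof* In the proof of Theorem 3.9, take $z\in U\cap\Lambda$. Choose $a>0$ such that $g=z1_{S_1\setminus[0,a]}$ has positive integral, and put
$$\Phi x=x+\tau(x)g,\qquad\tau(x)=\Big(Q_1-\int_{S_1}x\Big)\Big/\int g .$$
The map $\Phi$ is continuous and affine, and $\tau(z)=0$. For large $n$ we have $W_n\subset[0,a]$. We also have $|\tau(T_{nm}x)|<1$ and $\Phi T_{nm}x\in U$ for all $m$ and all $x$ in the domain of $T_{nm}$.

For nonnegative $y$, the point $\Phi T_{nm}y$ then lies in $\Lambda$ and coincides with $T_{nm}y$ on $W_n$. So (3.10) holds with $\Phi T_{nm}$ in place of $T_{nm}$. The rest of that proof applies, and $\|x_m-y_m\|\to0$ because $\Phi$ is Lipschitz. □

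**Remark 4.3** These results concern the two continuity requirements of the method, and they do not assert that its iterates diverge. In $L^2$ the extension $x\mapsto A(x^+)$ keeps the step sizes bounded below, but a convergence proof for it cannot assume weak continuity outside the cone. We do not claim that the extension in Theorem 3.5 is Lipschitz or pseudomonotone on all of $E$, or that the operator in Theorem 3.9 arises from a network loading model.
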